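\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tod}{\xrightarrow{\mathcal D}}

\title{A short proof of the central limit theorem for the intensity and the
modified $K$-function of a critical point process}
\author{Claude}
\date{Autonomous unpublished manuscript}

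\begin{document}
\maketitle

\begin{abstract}
Chevallier, Coeurjolly and Waagepetersen proved a joint central limit theorem for
linear and bilinear statistics of the critical points of a Gaussian random field,
the bilinear statistics involving pairs at distances in a fixed interval
$[\eta,R]$ with $\eta>0$. We give a short proof of this theorem, including the
Hermite series for the limiting covariance, which may be degenerate. The main
step is to apply the Kac--Rice formula to a noisy copy of the field. This yields
the chaos expansion without a limiting procedure, and controls its tail without
estimating the growth of Hermite coefficients. We use neither the fourth moment
theorem, nor Arcones' inequality, nor the finiteness of the fourth moment of the
number of critical points. The hypotheses are weaker than the original ones: the
field is stationary, non-constant and $C^3$, and the derivatives of orders two to
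four of its covariance have an integrable, radially nonincreasing majorant. We
also make explicit a condition on the test functions that the original proof
uses, and correct two constants in the limiting covariances.
\end{abstract}

\tableofcontents

\section{Introduction}

The peaks of a sea surface, a brain image or a sky map form point patterns that
are naturally modelled by the critical points of a smooth Gaussian field. Fitting
such a model from the empirical intensity and Ripley's $K$-function requires the
joint asymptotic distribution of a sum over points and a sum over pairs of
points.

Sums over points are well understood. Following the chaos method of Kratz and
Le\'on \cite{KL}, central limit theorems were obtained for the Euler
characteristic in \cite{EL} and for numbers of critical points in \cite{Nic,ADD}.
Gass \cite{Gass} treats linear statistics under a square integrability condition.
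These four papers rely on the fourth moment theorem. The cumulant method of
\cite{AGLS} avoids chaos expansions, but its central limit theorem requires a
$C^\infty$ field and an analysis of collisions of any number of points.

Sums over pairs were treated by Chevallier, Coeurjolly and Waagepetersen. Their
main result \cite[Theorem~8]{CCW}, with the covariances of
\cite[Theorem~7]{CCW}, is a joint central limit theorem for linear statistics and
for bilinear statistics of pairs at distances in $[\eta,R]$, $\eta>0$. We know of
no other proof. Theirs occupies Appendices~H--K of \cite{CCW} and rests on
several substantial results, listed in Table~\ref{tab:comparison}.

Our contribution is a short proof of this result, stated below as
Theorem~\ref{thm:clt}. It applies to non-constant stationary $C^3$ fields under
the decay condition (A.2), and uses only the textbook facts of
Section~\ref{sec:background}. The three small corrections we make to the printed
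statement are explained after Theorem~\ref{thm:clt}.

Like the earlier proof, ours truncates a chaos expansion. The main simplification
comes from the field $\bX^\theta=\theta\bX+\sqrt{1-\theta^2}\,\tilde\bX$, where
$\tilde\bX$ is an independent copy of $\bX$. The Kac--Rice formula for
$\bX^\theta$ \emph{given} $\bX$ identifies the chaos components. The same formula
for $\bX^\theta$ \emph{jointly with} $\bX$ shows that a small amount of noise
hardly changes the normalized statistics, which means that the high chaoses are
negligible. A second simplification is that among the points of two pairs, each
of length at least $\eta$, no three can be close together. A first-order
difference quotient therefore suffices to bound the variance.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{.17\textwidth}p{.41\textwidth}p{.32\textwidth}}
\hline
Step & In \cite{CCW} & Here\\
\hline\hline
Finite variance & Fourth moment of the number of critical points \cite{GS}
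 & One difference quotient (Lemma~\ref{lem:near})\\[3pt]
Chaos components & Mollified counting formula, its $L^2$ convergence, limits of
 the coefficients & Conditional Kac--Rice formula
 (Proposition~\ref{prop:chaos}(i))\\[3pt]
Chaos tail & $L^p$ norms of rescaled Hermite polynomials, growth of the
 coefficients, an extension of Arcones' inequality \cite{Arc}
 & Dominated convergence as $\theta\to1$ (Proposition~\ref{prop:chaos}(ii))\\[3pt]
Gaussian limit & Multiple Wiener--It\^o integrals, contractions, fourth moment
 theorem & Wick's formula and a spanning tree (Lemma~\ref{lem:tree})\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:comparison}
\end{table}

Several ideas are borrowed. Truncation followed by a diagram estimate goes back
to Breuer and Major \cite{BM}, and the decomposition into unit cubes is used in
\cite{EL,CCW}. Difference quotients are the usual tool near the diagonal
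\cite{EF,AL}. The regularity of Kac--Rice densities as functions of a covariance
matrix is exploited in \cite{AGLS}. The closest precedents for our second-order
estimates, both for linear statistics, are \cite[Lemma~2.4]{GP} and the variance
bound for chaos tails in \cite{Gass}. The pair $(\bX,\bX^\theta)$ underlies the
covariance formulae of \cite{BMR,McA}, and a variance formula for chaos tails of
cluster counts is given in \cite{MM}. The link between noise stability and
concentration on low degrees is familiar from \cite{BKS}.

Section~\ref{sec:background} recalls the classical tools.
Section~\ref{sec:intensity} gives the assumptions and a bound on intensity
functions. The limit theorems are stated in Section~\ref{sec:statistics} and
their scope is discussed in Section~\ref{sec:conclusion}. All proofs are in
Appendices~\ref{app:lemmas}--\ref{app:clt}.

\section{Background on Gaussian fields and critical points}
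\label{sec:background}

\subsection{Critical point processes}

Let $\bX=\{X(t),t\in\R^d\}$, $d\ge1$, be a Gaussian field with $C^3$ paths,
gradient $X'$ and Hessian $X''$. We write $\check X(t)=\{X'(t),X''(t)\}\in\R^D$,
where $D=d+d(d+1)/2$. Fix a nonempty set $\cL\subseteq\{0,\dots,d\}$. For a
symmetric matrix $A$, let $\iota_\cL(A)=1$ if the number of negative eigenvalues
of $A$ lies in $\cL$, and $\iota_\cL(A)=0$ otherwise. The critical point process
is
\[
\bY_\cL=\bY_\cL(\bX)=\big\{t\in\R^d:\ X'(t)=0,\ \iota_\cL\{X''(t)\}=1\big\}.
\]
We denote by $p_M$ the density of $\mathcal N(0,M)$, by $|\Delta|$ the volume of
a set $\Delta$, and by $\|\cdot\|_2$ the $L^2$ norm of a random variable. The
letter $\kappa$ is a positive constant that may change from line to line. By
Fernique's theorem \cite[Section~2.8]{Bog}, the $C^3$ norm of $\bX$ on a closed
ball has finite moments of all orders.

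\subsection{Kac--Rice formula}

Let $Z:O\to\R^m$ be a Gaussian field with $C^2$ paths on an open set
$O\subseteq\R^m$, not necessarily centered, such that each $Z(t)$ has a density
$f_{Z(t)}$. Then almost surely $Z'$ is invertible at every zero of $Z$, and for
any Borel $h\ge0$ and any open set $\mathcal O$ of matrices,
\begin{equation}\label{eq:KR0}
\E\sum_{t:Z(t)=0}h(t)\one_{\mathcal O}\{Z'(t)\}
=\int_O h(t)\,f_{Z(t)}(0)\,
\E\big[|\det Z'(t)|\,\one_{\mathcal O}\{Z'(t)\}\mid Z(t)=0\big]\dd t .
\end{equation}
This is \cite[Theorems~6.2 and~6.4, Proposition~6.5]{AW}, since
$\one_{\mathcal O}$ is an increasing limit of bounded continuous functions.

We take $Z(t_1,\dots,t_k)=\{X_1'(t_1),\dots,X_k'(t_k)\}$, where
$\bX_1,\dots,\bX_k$ are jointly Gaussian $C^3$ fields, possibly equal. For
$\mathcal O$ we take the matrices whose $k$ diagonal blocks have invertible
symmetric parts with $\iota_\cL=1$. Define a measure on $\R^D$ by
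\[
\nu(\dd y,\dd A)=\delta_0(\dd y)\,|\det A|\,\iota_\cL(A)\,\dd A ,
\]
and let $\nu^k$ be its $k$-fold product. On the open set of $t=(t_1,\dots,t_k)$
where $\{\check X_i(t_i)\}_{i\le k}$ has a density $f_t$, formula \eqref{eq:KR0}
says that
\begin{equation}\label{eq:KR}
\bY_\cL(\bX_1)\times\dots\times\bY_\cL(\bX_k)
\quad\text{has intensity}\quad t\mapsto\int f_t\,\dd\nu^k .
\end{equation}
Note that $\nu^k$ is carried by a linear subspace, on which it has a density
bounded by $\kappa\|z\|^{kd}$.

\subsection{Wiener chaos and Mehler's formula}

Let $\bX$ be centered. Every square integrable functional $F=F(\bX)$ is the
orthogonal sum of its projections $\pi_qF$, $q\ge0$, on the Wiener chaoses of
$\bX$, with $\pi_0F=\E F$. We write $\pi_{\le Q}$ and $\pi_{>Q}$ for the
corresponding sums of projections. If $F$ is a function of a standard Gaussian
vector $\check Y$ that depends linearly on $\bX$, then
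\begin{equation}\label{eq:hermite}
\pi_qF=\sum_{|a|=q}\frac1{a!}\,\E\{FH_{\otimes a}(\check Y)\}\,
H_{\otimes a}(\check Y),
\end{equation}
where $H_{\otimes a}(y)=\prod_iH_{a_i}(y_i)$ and $H_j$ is the monic Hermite
polynomial of degree $j$. For $\theta\in[0,1]$ and $\bX^\theta$ as in the
introduction, Mehler's formula states that
\begin{equation}\label{eq:mehler}
P_\theta F:=\E\{F(\bX^\theta)\mid\bX\}=\sum_{q\ge0}\theta^q\,\pi_qF .
\end{equation}
See \cite[Chapters~2--4]{Jan} and \cite[Section~2.8]{NP}.

\subsection{Cumulants}\label{sec:wick}

Consider $m$ monomials in centered jointly Gaussian variables. A pairing of all
their factors defines a graph on $\{1,\dots,m\}$, in which $i$ and $j$ are joined
if a factor of the $i$th monomial is paired with a factor of the $j$th. Wick's
formula for cumulants states that the joint cumulant of the monomials is the sum,
over pairings with connected graph, of the product of the covariances of the
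pairs. It is the Gaussian case of the Leonov--Shiryaev formula
\cite[Section~3.2]{PT}.

We also use the method of moments. If centered variables have variances tending
to $\sigma^2\ge0$, and each cumulant of order at least three tends to zero, then
they converge in distribution to $\mathcal N(0,\sigma^2)$.

\section{Intensity functions of critical point processes}\label{sec:intensity}

\subsection{Assumptions and discussion}

\begin{itemize}
\item[(A.1)] $\bX$ is a centered stationary Gaussian field with $C^3$ paths, and
its covariance function $c(t)=\E\{X(0)X(t)\}$ is not constant.
\item[(A.2)] There is a bounded nonincreasing function $\Xi$ on $[0,\infty)$ with
$\int_0^\infty r^{d-1}\Xi(r)\dd r<\infty$ and
$|\partial^\alpha c(t)|\le\Xi(\|t\|)$ for all $t\in\R^d$ and $2\le|\alpha|\le4$.
\end{itemize}

In \cite[Theorem~8]{CCW}, the field is centered, stationary, isotropic and $C^5$.
Its derivatives of orders one to four at a point are non-degenerate, and so is
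$\{\check X(0),\check X(t)\}$ for $\eta\le\|t\|\le R$. In particular (A.1) holds.
It is also assumed there that $c(t)=c_2(\|t\|^2)$ satisfies
$r^p|c_2^{(p)}(r^2)|\le\Xi_0(r)$ for $1\le p\le4$, with $\Xi_0$ decreasing and
$\int_0^\infty r^{d-1}\Xi_0(r)\dd r<\infty$. By the chain rule,
$\partial^\alpha c(t)$ is a sum over $1\le p\le|\alpha|$ of $c_2^{(p)}(\|t\|^2)$
times a polynomial in $t$ of degree at most $p$. For $2\le|\alpha|\le4$, it is
thus bounded by $\kappa\Xi_0(\|t\|)$ outside the unit ball, and it is bounded on
that ball by continuity. Hence (A.2) holds. The same argument covers the weaker
conditions given in \cite{CCW} for linear statistics alone.

No non-degeneracy assumption is needed, because of the following standard fact.

\begin{lemma}\label{lem:nd}
Assume (A.1)--(A.2). If $t_1,\dots,t_k$ are pairwise distinct, then
$\{\check X(t_1),\dots,\check X(t_k)\}$ is non-degenerate.
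\end{lemma}

\subsection{Behavior at short distances}

By Lemma~\ref{lem:nd} and \eqref{eq:KR}, $\bY_\cL$ has intensity functions
$\rho^{(k)}_\cL$ of all orders, and $\rho_\cL=\rho_\cL^{(1)}$ is a positive
constant. We only need to control collisions of two points at a time.

\begin{lemma}\label{lem:near}
Assume (A.1)--(A.2). Let $\eta,\ell>0$, $k\in\{1,2\}$ and $m\in\{0,1,2\}$. Let
$t_1,\dots,t_k$, $z_1,\dots,z_m$ be pairwise distinct points in a closed ball of
radius $\ell$, with $\|t_1-t_2\|\ge\eta$ if $k=2$ and $\|z_1-z_2\|\ge\eta$ if
$m=2$. Put $r_i=\min_j\|z_i-t_j\|$. Then, with $\kappa$ independent of the
points,
\[
\rho_\cL^{(k+m)}(t_1,\dots,t_k,z_1,\dots,z_m)\le\kappa\prod_{i=1}^m r_i^{1-d}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Asymptotics for linear and bilinear functionals}\label{sec:statistics}

\subsection{Linear and bilinear statistics}\label{sec:stat}

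Fix $0<\eta<R$, and let $W_n=[-n/2,n/2]^d$. For $n>R$, the statistics of
\cite{CCW} are
\[
\Phi_{1,n}=\sum_{t\in\bY_\cL\cap W_n}\phi_{1,n}(t),\qquad
\Phi_{2,n}=\sum_{t,s\in\bY_\cL\cap W_n}
\frac{\phi_2(\|t-s\|)}{|W_n\cap(W_n+t-s)|}.
\]
Here $\phi_2$ is a bounded Borel function vanishing outside $[\eta,R]$. Each
$\phi_{1,n}$ is a bounded Borel function, and
\begin{equation}\label{eq:phi1}
n^d\phi_{1,n}(n\,\cdot)\to\phi_1\quad\text{in }L^2(W_1)
\end{equation}
for a bounded Borel function $\phi_1$ vanishing outside $W_1$.

The choice $\phi_{1,n}=n^{-d}$ gives the intensity estimator $\hat\rho_\cL$. For
$r\in[\eta,R]$, let $\Phi_{2,n}^r$ be the statistic associated with
$\phi_2^r=\rho_\cL^{-2}\one_{[\eta,r]}$. The modified $K$-function and its
estimator are
\[
K_{\eta,\cL}(r)=\rho_\cL^{-2}\int_{\eta\le\|u\|\le r}\rho_\cL^{(2)}(u,0)\,\dd u
=\E\,\Phi_{2,n}^r,\qquad
\hat K_{\eta,\cL}(r)=\frac{\rho_\cL^2}{\hat\rho_\cL^2}\,\Phi_{2,n}^r ,
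\]
with $\hat K_{\eta,\cL}(r)=0$ if $\hat\rho_\cL=0$.

We treat points and pairs together. Let $B=\{u\in\R^d:\eta\le\|u\|\le R\}$ carry
Lebesgue measure, and let $U=B\cup\{*\}$, where $*$ is an isolated point of mass
one. Thus $U$ is compact and has finite measure. An element $\bt=[x,u]$ of
$T=\R^d\times U$ is called a \emph{motif}. It stands for the point $x$ if $u=*$,
and for the pair $(x,x-u)$ otherwise. We write $k\in\{1,2\}$ for its number of
points and $\rho(\bt)$ for the value of $\rho_\cL^{(k)}$ at these points. The
function $\rho$ is bounded, by Lemma~\ref{lem:near} with $m=0$. A second motif is
always written $\bs=[y,v]$.

Let $\cB$ be the space of bounded Borel functions on $T$ that vanish for large
$\|x\|$, equipped with the $L^2(T)$ norm $\|\cdot\|_T$. For $h,f\in\cB$, put
\[
\Phi(h)=\sum_{\bt\subset\bY_\cL}h(\bt),\qquad
S_n(f)=n^{-d/2}\big\{\Phi(f^{(n)})-\E\,\Phi(f^{(n)})\big\},\qquad
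f^{(n)}[x,u]=f[x/n,u],
\]
where $\bt\subset\bY_\cL$ means that all points of $\bt$ belong to $\bY_\cL$.

Let $\check X(\bt)\in\R^{kD}$ collect the values of $\check X$ at the points of
$\bt$. Its covariance matrix $\Sigma_u$ depends only on $u$, and continuously so.
By Lemma~\ref{lem:nd} and compactness, there are $\lambda,\Lambda>0$ such that
\begin{equation}\label{eq:spec}
\text{the eigenvalues of }\Sigma_u\text{ lie in }[2\lambda,\Lambda]
\text{ for all }u\in U.
\end{equation}
By (A.2), for all coordinates $i,j$,
\begin{equation}\label{eq:psi}
\big|\E\{\check X(\bt)_i\check X(\bs)_j\}\big|\le\psi(x-y),\qquad
\psi(w):=\Xi\{(\|w\|-2R)_+\}.
\end{equation}
The function $\psi$ is bounded, is integrable on $\R^d$, and tends to zero at
infinity.

\subsection{Second-order bounds}

\begin{proposition}\label{prop:var}
Assume (A.1)--(A.2). There are constants $L,\kappa$ with the following
properties.\\
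(i) Let $\theta\in[0,1]$. On the set $\{\|x-y\|>L\}$, the pairs $(\bt,\bs)$ with
$\bt\subset\bY_\cL(\bX)$ and $\bs\subset\bY_\cL(\bX^\theta)$ have an intensity
$\rho_\theta$, and
\[
|\rho_\theta(\bt,\bs)-\rho(\bt)\rho(\bs)|\le\kappa\,\psi(x-y).
\]
(ii) For all $h\in\cB$, $\Phi(h)$ is square integrable and
$\Var\Phi(h)\le\kappa\|h\|_T^2$. In particular,
$\|S_n(f)\|_2^2\le\kappa\|f\|_T^2$ for all $n$ and all $f\in\cB$.
\end{proposition}

See Appendix~\ref{app:var} for the proof. Part (ii) allows us to replace a test
function by any $L^2$ approximation, and so takes care of all edge effects.

\subsection{Hermite expansions}

Let $\check Y(\bt)=\Sigma_u^{-1/2}\check X(\bt)$. For $a\in\mathbb N^{kD}$ and
$q\ge1$, define
\begin{equation}\label{eq:da}
d_a(u)=\frac1{a!}\int H_{\otimes a}(\Sigma_u^{-1/2}z)\,p_{\Sigma_u}(z)\,
\nu^k(\dd z),\qquad
Z_q(\bt)=\sum_{|a|=q}d_a(u)H_{\otimes a}\{\check Y(\bt)\}.
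\end{equation}
Written as conditional expectations given that the gradients vanish, the $d_a$
are the coefficients of \cite[Proposition~2]{CCW}. By \eqref{eq:spec},
$Z_q(\bt)$ is a polynomial in $\check X(\bt)$ of degree at most $q$ whose
coefficients are, for fixed $q$, bounded in $\bt$. We will not need to know how
they depend on $q$.

\begin{proposition}\label{prop:chaos}
Assume (A.1)--(A.2).\\
(i) For $h\in\cB$ and $q\ge1$, $\ \pi_q\Phi(h)=\int_Th(\bt)Z_q(\bt)\,\dd\bt$.\\
(ii) For $f\in\cB$,
$\ \lim_{Q\to\infty}\limsup_{n\to\infty}\|\pi_{>Q}S_n(f)\|_2=0$.
\end{proposition}

The proof, in Appendix~\ref{app:chaos}, also shows that $Z_q(\bt)$ does not
depend on the matrix used to standardize $\check X(\bt)$. For an isotropic field
one may therefore use a frame aligned with $u$, and then $d_a(u)$ depends only on
$\|u\|$, as in the notation of \cite{CCW}.

\subsection{Limiting variance and asymptotic normality}

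\begin{lemma}\label{lem:tree}
Assume (A.1)--(A.2). For $m\ge2$ and $q_1,\dots,q_m\ge1$, there is $\kappa$ such
that for all motifs $\bt_i=[x_i,u_i]$,
\[
\big|\cum\{Z_{q_1}(\bt_1),\dots,Z_{q_m}(\bt_m)\}\big|
\le\kappa\sum_{\mathcal T}\ \prod_{\{i,j\}\in\mathcal T}\psi(x_i-x_j),
\]
where $\mathcal T$ runs over the edge sets of trees on $\{1,\dots,m\}$.
\end{lemma}

The case $m=2$ shows that
\[
\Gamma_q(u,v)=\int_{\R^d}\E\big(Z_q[w,u]\,Z_q[0,v]\big)\,\dd w
\]
is well defined and bounded on $U^2$. It is symmetric by stationarity.

\begin{theorem}\label{thm:general}
Assume (A.1)--(A.2). Let $f_n,f\in\cB$ with $\|f_n-f\|_T\to0$. Then the numbers
\[
\sigma_q^2(f)=\int_{\R^d}\int_{U^2}f[x,u]\,f[x,v]\,\Gamma_q(u,v)\,
\dd u\,\dd v\,\dd x,\qquad q\ge1,
\]
are nonnegative and have a finite sum $\sigma^2(f)$. Moreover,
$\Var S_n(f_n)\to\sigma^2(f)$ and $S_n(f_n)\tod\mathcal N\{0,\sigma^2(f)\}$.
\end{theorem}

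Theorems~7 and~8 of \cite{CCW} are obtained by specializing $f_n$.

\begin{theorem}\label{thm:clt}
Assume (A.1)--(A.2), and let $0<\eta<R$.\\
(i) Let $\phi_{1,n}$, $\phi_1$ and $\phi_2$ be as in Section~\ref{sec:stat}, so
that \eqref{eq:phi1} holds, and let $\Phi_n=(\Phi_{1,n},\Phi_{2,n})^\top$. Then
$n^d\Var\Phi_n\to\Sigma(\phi_1,\phi_2)$ and
\[
n^{d/2}(\Phi_n-\E\,\Phi_n)\tod\mathcal N\{0,\Sigma(\phi_1,\phi_2)\},\qquad
\Sigma(\phi_1,\phi_2)=
\begin{pmatrix}\mathcal V(\phi_1)&\mathcal C(\phi_1,\phi_2)\\
\mathcal C(\phi_1,\phi_2)&\mathcal V(\phi_2)\end{pmatrix},
\]
where the entries are the absolutely convergent series
\begin{align*}
\mathcal V(\phi_1)&=\sum_{q\ge1}\Gamma_q(*,*)\int_{W_1}\phi_1(x)^2\,\dd x,\\
\mathcal C(\phi_1,\phi_2)&=\sum_{q\ge1}\int_{W_1}\phi_1(x)\,\dd x
 \int_B\phi_2(\|v\|)\,\Gamma_q(*,v)\,\dd v,\\
\mathcal V(\phi_2)&=\sum_{q\ge1}\int_{B^2}\phi_2(\|u\|)\,\phi_2(\|v\|)\,
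 \Gamma_q(u,v)\,\dd u\,\dd v .
\end{align*}
(ii) For $\eta\le r_1<\dots<r_m\le R$,
\[
n^{d/2}\Big(\hat\rho_\cL-\rho_\cL,\
\big\{\hat K_{\eta,\cL}(r_j)-K_{\eta,\cL}(r_j)\big\}_{1\le j\le m}\Big)^\top
\tod\mathcal N(0,J\check\Sigma J^\top).
\]
The matrices are indexed by $0,\dots,m$. The matrix $\check\Sigma$ is symmetric
and nonnegative definite, with $\check\Sigma_{00}=\mathcal V(\one_{W_1})$ and,
for $i,j\ge1$,
\[
\check\Sigma_{0j}=\mathcal C(\one_{W_1},\phi_2^{r_j}),\qquad
\check\Sigma_{ij}=\tfrac14\big\{\mathcal V(\phi_2^{r_i}+\phi_2^{r_j})
-\mathcal V(\phi_2^{r_i}-\phi_2^{r_j})\big\}.
\]
The matrix $J$ is the identity, except that
$J_{j0}=-2K_{\eta,\cL}(r_j)/\rho_\cL$ for $j\ge1$.
\end{theorem}

Lemma~\ref{lem:tree} and both theorems are proved in Appendix~\ref{app:clt}.
Inserting \eqref{eq:da} into $\Gamma_q$ gives the series of
\cite[Theorem~7]{CCW}. If $\cL$ is invariant under $i\mapsto d-i$, then $\nu$ is
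even and the terms with odd $q$ vanish. Our statement differs from the printed
one in three respects.

First, \cite{CCW} states \eqref{eq:phi1} as a pointwise convergence, and the
proof there also uses $\sup_{W_n}|\phi_{1,n}|=O(n^{-d})$. Together these imply
\eqref{eq:phi1}. Pointwise convergence alone is not enough. Take
$\phi_{1,n}=n^{-d/2}\one_\Delta$, where $\Delta$ is a closed cube with
$0\notin\Delta$ and $0<\rho_\cL|\Delta|<1$. Then $n^d\phi_{1,n}(n\,\cdot)$ and
its Fourier transform tend to zero pointwise. But for large $n$,
$n^{d/2}\Phi_{1,n}=\#(\bY_\cL\cap\Delta)$ is a fixed non-constant integer-valued
variable.

Second, the formula for $\mathcal C(\phi_1,\phi_2)$ in \cite{CCW} has $\phi_1(0)$
in place of $\int\phi_1$. The two agree for $\phi_1=\one_{W_1}$. In general the
covariance cannot depend on $\phi_1(0)$, since almost surely $0\notin\bY_\cL$.

Third, $J$ differs from the matrix printed in \cite[Appendix~K]{CCW}. This does
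not affect \cite[Theorem~8(ii)]{CCW}, which asserts the existence of a limiting
covariance.

\section{Conclusion and perspectives}\label{sec:conclusion}

The central limit theorem follows from two elementary bounds on intensities:
Lemma~\ref{lem:near} at short range, and Proposition~\ref{prop:var}(i) at long
range. The second bound is uniform in $\theta$ at no extra cost, and this
uniformity replaces all estimates on high chaoses.

We do not address the case $\eta=0$, where \eqref{eq:spec} fails and four points
may collide, nor the positivity of the limiting variances. As in \cite{CCW},
random waves are excluded by the decay condition. For linear statistics alone,
less smoothness is needed in \cite{ADD} and less decay in \cite{Gass}.

\appendix

\section{Proofs of Lemmas~\ref{lem:nd} and~\ref{lem:near}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:nd}]
Let $\mu$ be the spectral measure of $\bX$. The finite measure
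$\|\omega\|^2\mu(\dd\omega)$ is nonzero because $c$ is not constant. It has a
density, because its Fourier transform $-\sum_i\partial_i^2c$ is integrable.

A linear combination of the coordinates of the $\check X(t_j)$ has the form
$\sum_jR_j(\partial)X(t_j)$ with polynomials $R_j$. Its variance is
$\int|g|^2\dd\mu$, where
$g(\omega)=\sum_jR_j(\mathrm i\omega)e^{\mathrm i\omega^\top t_j}$. If the
variance is zero, the analytic function $g$ vanishes on a set of positive
Lebesgue measure, hence everywhere. Since $g$ is the Fourier transform of a
combination of derivatives of Dirac masses at distinct points, all $R_j$ are
zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:near}]
By stationarity, assume that the ball is centered at $0$, and let
$\|\cdot\|_{C^3}$ be the $C^3$ norm on it. Let $V$ be the vector of gradients at
the $k+m$ points, and $\Pi$ the product of the $|\det X''|$ at these points. By
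\eqref{eq:KR0}, the intensity is at most $f_V(0)\,\E(\Pi\mid V=0)$.

Let $I=\{i:r_i\le\eta/3\}$. For $i\in I$, write $z_i=s_i+r_ie_i$, where $s_i$ is
the nearest $t_j$ and $\|e_i\|=1$. The points $s_i$, $i\in I$, are distinct
because $\|z_1-z_2\|\ge\eta$. Put
\[
D_i=\frac{X'(z_i)-X'(s_i)}{r_i}=\int_0^1X''(s_i+\tau r_ie_i)\,e_i\,\dd\tau .
\]

\emph{The density.} Let $\tilde V$ be $V$ with $X'(z_i)$ replaced by $D_i$ for
$i\in I$. Then $f_V(0)=f_{\tilde V}(0)\prod_{i\in I}r_i^{-d}$. There are finitely
many choices for $I$ and for the indices $j$ such that $s_i=t_j$; fix one. The
parameters of $\tilde V$ are the $t_j$, the $z_i$ with $i\notin I$, and the
$(r_i,e_i)$ with $i\in I$. The closure of their range is compact, and
$\Var\tilde V$ extends continuously to it by the integral form of $D_i$.

On this closure, the only possible coincidences are $z_i=s_i$ with $i\in I$, in
which case $D_i=X''(s_i)e_i$. The map $A\mapsto Ae_i$ sends the symmetric
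matrices onto $\R^d$, and the $s_i$ are distinct. So $\tilde V$ is always a
surjective linear image of values of $\check X$ at distinct points, and is
non-degenerate by Lemma~\ref{lem:nd}. By compactness,
$f_{\tilde V}(0)\le\kappa$.

\emph{The determinants.} If $V=0$, then $D_i=0$ for $i\in I$. Hence
$\|X''(s_i)e_i\|\le\kappa r_i\|\bX\|_{C^3}$, and so
$|\det X''(s_i)|\le\kappa r_i\|\bX\|_{C^3}^d$. With $p=d(k+m)$, this gives
\[
\E(\Pi\mid V=0)\le\kappa\,\E\big(\|\bX\|_{C^3}^p\mid V=0\big)\prod_{i\in I}r_i .
\]
Given $V=0$, the field has the law of $\bX-\E(\bX\mid V)$, which is independent
of the centered field $\E(\bX\mid V)$. By Jensen's inequality, the conditional
moment is therefore at most $\E\|\bX\|_{C^3}^p<\infty$.

The intensity is thus at most $\kappa\prod_{i\in I}r_i^{1-d}$. For $i\notin I$ we
have $r_i^{1-d}\ge(2\ell)^{1-d}$, and the lemma follows.
\end{proof}

\section{Proof of Proposition~\ref{prop:var}}\label{app:var}

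\begin{proof}
(i) The vector $\{\check X(\bt),\check X^\theta(\bs)\}$ has covariance matrix
\[
M_\theta=\begin{pmatrix}\Sigma_u&\theta C\\ \theta C^\top&\Sigma_v\end{pmatrix},
\qquad C=\Cov\{\check X(\bt),\check X(\bs)\}.
\]
By \eqref{eq:psi}, the operator norm of $C$ is at most $\kappa\psi(x-y)$. Choose
$L$ so that it is at most $\lambda$ when $\|x-y\|>L$. By \eqref{eq:spec}, the
eigenvalues of $M_\theta$ then lie in $[\lambda,\Lambda+\lambda]$ for all
$\theta\in[0,1]$. By \eqref{eq:KR},
$\rho_\theta(\bt,\bs)=\int p_{M_\theta}\dd\nu^{k+k'}$, where $k'$ is the number
of points of $\bs$. In particular $\rho_0(\bt,\bs)=\rho(\bt)\rho(\bs)$. The
gradient of $M\mapsto p_M(z)$ is $\frac12(M^{-1}zz^\top M^{-1}-M^{-1})p_M(z)$, so
\[
|\partial_\theta\,p_{M_\theta}(z)|\le\kappa\,\psi(x-y)\,(1+\|z\|^2)\,
e^{-\|z\|^2/\{2(\Lambda+\lambda)\}} .
\]
Integrating in $\theta$ and against $\nu^{k+k'}$ proves (i).

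(ii) By splitting $h$ into its positive and negative parts, we may assume
$h\ge0$. Write $\Phi(h)^2=\sum_{\bt,\bs\subset\bY_\cL}h(\bt)h(\bs)$, and recall
that $2h(\bt)h(\bs)\le h(\bt)^2+h(\bs)^2$. By (i) with $\theta=1$, the terms with
$\|x-y\|>L$ have total expectation at most
\[
\{\E\,\Phi(h)\}^2+\kappa\int_{T^2}h(\bt)h(\bs)\psi(x-y)\,\dd\bt\,\dd\bs
\le\{\E\,\Phi(h)\}^2+\kappa\|h\|_T^2 .
\]
By symmetry, the other terms sum to at most
$\sum_{\bt,\bs\subset\bY_\cL}h(\bt)^2\one(\|x-y\|\le L)$. Let $z_1,\dots,z_m$,
$0\le m\le2$, be the points of $\bs$ that are not points of $\bt$. They lie
within distance $L+R$ of $x$, and $\|z_1-z_2\|\ge\eta$ if $m=2$. Given $\bt$ and
these points, there are at most five possibilities for $\bs$. By
Lemma~\ref{lem:near}, the expectation of the sum is at most
\[
\kappa\sum_{m=0}^2\int_Th(\bt)^2
\Big\{\int_{\|z-x\|\le L+R}\operatorname{dist}(z,\bt)^{1-d}\,\dd z\Big\}^m\dd\bt
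\le\kappa\|h\|_T^2,
\]
since $\|z\|^{1-d}$ is locally integrable on $\R^d$. The bound on $S_n(f)$
follows from $\|f^{(n)}\|_T^2=n^d\|f\|_T^2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:chaos}}\label{app:chaos}

In both parts we evaluate an expression involving $P_\theta$ by the Kac--Rice
formula, and compare the result with \eqref{eq:mehler}.

\begin{proof}
(i) Fix $\theta\in(0,1)$. Given $\bX$, the field $\bX^\theta$ is Gaussian with
$C^3$ paths, mean $\theta\bX$ and covariance $(1-\theta^2)c$. By \eqref{eq:KR},
\begin{equation}\label{eq:smooth}
P_\theta\Phi(h)=\int_Th(\bt)G(\bt)\,\dd\bt,\qquad
G(\bt)=\int p_{(1-\theta^2)\Sigma_u}\{z-\theta\check X(\bt)\}\,\nu^k(\dd z).
\end{equation}
By \eqref{eq:spec} and the growth bound on $\nu^k$,
$0\le G(\bt)\le\kappa\{1+\|\check X(\bt)\|\}^{2d}$. Hence $\|G(\bt)\|_2$ is
bounded in $\bt$, and $\pi_q$ commutes with the integral over $T$.

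Write $\Sigma=\Sigma_u$. The function
$p_\Sigma(z')\,p_{(1-\theta^2)\Sigma}(z-\theta z')$ is the joint density of
$\{\check X(\bt),\check X^\theta(\bt)\}$, so it is symmetric in $(z',z)$.
Therefore
\[
\E\big[G(\bt)H_{\otimes a}\{\check Y(\bt)\}\big]
=\int\Big\{\int H_{\otimes a}(\Sigma^{-1/2}z')\,
p_{(1-\theta^2)\Sigma}(z'-\theta z)\,\dd z'\Big\}\,p_\Sigma(z)\,\nu^k(\dd z).
\]
By \eqref{eq:mehler}, the inner integral is
$\theta^{|a|}H_{\otimes a}(\Sigma^{-1/2}z)$, so the right side equals
$\theta^{|a|}a!\,d_a(u)$. By \eqref{eq:hermite}, $\pi_qG(\bt)=\theta^qZ_q(\bt)$.
Now apply $\pi_q$ to \eqref{eq:smooth}, use $\pi_qP_\theta=\theta^q\pi_q$, and
divide by $\theta^q$.

(ii) The map $f\mapsto\lim_Q\limsup_n\|\pi_{>Q}S_n(f)\|_2$ is a seminorm on
$\cB$. It is at most $\kappa\|f\|_T$ by Proposition~\ref{prop:var}(ii). So it
suffices to show that it vanishes on the functions $f[x,u]=\one_\Delta(x)b(u)$,
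with $\Delta$ a cube and $b$ a bounded Borel function, since their span is dense.

For $j\in\mathbb Z^d$, let $\Delta_j=j+[0,1)^d$, and let $\xi_j$ be
$\Phi(\one_{\Delta_j}\otimes b)$ minus its mean. Put
\[
F_n=n^{-d/2}\sum_{j:\,\Delta_j\subseteq n\Delta}\xi_j .
\]
The sum has at most $n^d|\Delta|$ terms, and its cubes cover $n\Delta$ up to a
set of volume $O(n^{d-1})$. Hence $\|S_n(f)-F_n\|_2\to0$ by
Proposition~\ref{prop:var}(ii).

Let $C_j(\theta)=\E(\xi_0P_\theta\xi_j)=\Cov\{\xi_0(\bX),\xi_j(\bX^\theta)\}$.
Take $\theta=2^{-1/Q}$, so that $1-\theta^q\ge1/2$ for $q>Q$. By
\eqref{eq:mehler} and the stationarity of $(\bX,\bX^\theta)$,
\begin{equation}\label{eq:tail}
\tfrac12\|\pi_{>Q}F_n\|_2^2\le\sum_{q\ge1}(1-\theta^q)\|\pi_qF_n\|_2^2
=\E\{F_n(F_n-P_\theta F_n)\}
\le|\Delta|\sum_{j\in\mathbb Z^d}|C_j(1)-C_j(\theta)| .
\end{equation}
By \eqref{eq:mehler}, each $C_j$ is continuous on $[0,1]$ and bounded in absolute
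value by $\|\xi_0\|_2^2$. For $\|j\|>L+\sqrt d$, Proposition~\ref{prop:var}(i)
gives
\[
\sup_{0\le\theta\le1}|C_j(\theta)|
\le\kappa\int_{\Delta_0}\int_{\Delta_j}\psi(x-y)\,\dd y\,\dd x ,
\]
which is summable in $j$. By dominated convergence, the right side of
\eqref{eq:tail} tends to zero as $Q\to\infty$. It does not depend on $n$, so (ii)
follows.
\end{proof}

\section{Proofs of Lemma~\ref{lem:tree} and
Theorems~\ref{thm:general}--\ref{thm:clt}}\label{app:clt}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
By multilinearity, we may replace each $Z_{q_i}(\bt_i)$ by a monomial in
$\check X(\bt_i)$ of degree at most $q_i$. Apply Wick's formula from
Section~\ref{sec:wick}. In each connected pairing, choose pairs that form a
spanning tree. Bound their covariances by \eqref{eq:psi}, and all other
covariances by $\sup\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Proposition~\ref{prop:var}(ii), $\|S_n(f_n)-S_n(f)\|_2\to0$, so we may take
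$f_n=f$. By Proposition~\ref{prop:chaos}(i),
\[
\pi_qS_n(f)=n^{-d/2}\int_Tf[x/n,u]\,Z_q[x,u]\,\dd x\,\dd u,\qquad q\ge1.
\]
Each moment of $Z_q(\bt)$ is bounded in $\bt$, so cumulants can be computed under
the integral sign.

\emph{Variance.} By stationarity and a change of variables,
\[
\|\pi_qS_n(f)\|_2^2=\int_{\R^d}\int_{U^2}\E\big(Z_q[w,u]Z_q[0,v]\big)
\int_{\R^d}f[x+w/n,u]\,f[x,v]\,\dd x\,\dd u\,\dd v\,\dd w .
\]
By Lemma~\ref{lem:tree} with $m=2$ and the Cauchy--Schwarz inequality, this
differs from $\sigma_q^2(f)$ by at most
\[
\kappa\|f\|_T\int_{\R^d}\psi(w)\,\big\|f[\,\cdot+w/n,\cdot\,]-f\big\|_T\,\dd w .
\]
The last integral tends to zero, by continuity of translations in $L^2$ and
dominated convergence. Thus $\sigma_q^2(f)\ge0$, and
$\sum_q\sigma_q^2(f)\le\kappa\|f\|_T^2$ by Proposition~\ref{prop:var}(ii).

\emph{Higher cumulants.} Fix $Q$ and $m\ge3$, and let $\ell$ be such that
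$f[x,u]=0$ for $\|x\|>\ell$. By Lemma~\ref{lem:tree}, the $m$th cumulant of
$\pi_{\le Q}S_n(f)$ is bounded in absolute value by
\[
\kappa\,n^{-md/2}\sum_{\mathcal T}\int_{(\R^d)^m}\one(\|x_1\|\le n\ell)
\prod_{\{i,j\}\in\mathcal T}\psi(x_i-x_j)\,\dd x_1\cdots\dd x_m .
\]
Root each tree at $1$ and integrate out the leaves one at a time. Each gives a
factor $\int\psi$, and the root gives $O(n^d)$. The cumulant is therefore
$O(n^{d-md/2})$ and tends to zero. Hence
$\pi_{\le Q}S_n(f)\tod\mathcal N\{0,\sum_{q\le Q}\sigma_q^2(f)\}$.

\emph{Conclusion.} The variances of $S_n(f)$ and $\pi_{\le Q}S_n(f)$ differ by
$\|\pi_{>Q}S_n(f)\|_2^2$. Their characteristic functions at $\omega\in\R$ differ
by at most $|\omega|\,\|\pi_{>Q}S_n(f)\|_2$. Let $n\to\infty$, then $Q\to\infty$,
and apply Proposition~\ref{prop:chaos}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
(i) For $\beta\in\R^2$ we have $n^{d/2}\beta^\top(\Phi_n-\E\,\Phi_n)=S_n(f_n)$,
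where
\[
f_n[x,*]=\beta_1n^d\phi_{1,n}(nx)\one_{W_1}(x),\qquad
f_n[x,u]=\beta_2\phi_2(\|u\|)\,
\frac{\one_{W_1}(x)\one_{W_1}(x-u/n)}{|W_1\cap(W_1+u/n)|}\quad(u\in B).
\]
The denominator lies in $[(1-R/n)^d,1]$. By \eqref{eq:phi1} and dominated
convergence, $f_n\to f$ in $L^2(T)$, where $f[x,*]=\beta_1\phi_1(x)$ and
$f[x,u]=\beta_2\one_{W_1}(x)\phi_2(\|u\|)$.

We have $\sigma_q^2(f)=\beta^\top A_q\beta$, where the symmetric matrix $A_q$
consists of the $q$th terms of the three series. By Theorem~\ref{thm:general},
the $A_q$ are nonnegative definite with summable diagonals, so the series
converge absolutely. Theorem~\ref{thm:general} and the Cram\'er--Wold device now
give (i).

(ii) The statistic $\Phi_{2,n}$ is linear in $\phi_2$. So (i) and the
Cram\'er--Wold device show that
$\Psi_n=(\hat\rho_\cL,\Phi_{2,n}^{r_1},\dots,\Phi_{2,n}^{r_m})^\top$ satisfies
$n^{d/2}(\Psi_n-\E\,\Psi_n)\tod\mathcal N(0,\check\Sigma)$, where
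$\E\,\Psi_n=\{\rho_\cL,K_{\eta,\cL}(r_1),\dots,K_{\eta,\cL}(r_m)\}^\top$. On the
event $\hat\rho_\cL>0$, whose probability tends to one, the vector of estimators
is the image of $\Psi_n$ under
\[
(y_0,y_1,\dots,y_m)\mapsto
\big(y_0,\ \rho_\cL^2\,y_1/y_0^2,\ \dots,\ \rho_\cL^2\,y_m/y_0^2\big).
\]
This map fixes $\E\,\Psi_n$ and has Jacobian matrix $J$ there. The delta method
completes the proof.
\end{proof}

\end{document}
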